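# The critical size for synchronization in randomly connected neuronal networks on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy firing-rate neurons placed at random, with density $n$, on a ring of length $a$. Connections are random and of finite range, and delays depend on distance. The network starts on a synchronous oscillation of its mean-field limit, which is assumed linearly stable and nondegenerate. For any fixed $M$, sizes $n^{1/4}\le a\le n^M$ and times up to $n^M$, we prove that $n^{1/3}$ is the critical size for synchronization. If $a\ll n^{1/3}$, the network stays synchronous. If $a\sim Ln^{1/3}$, it locks at times $t\gg n^{2/3}$ on a random wave, whose phase is a multiple of the logarithm of the ground state of the continuous Anderson Hamiltonian. If $a\gg n^{1/3}$, every neuron keeps oscillating, but at such times the population average is constant in the limit. We verify the assumptions for inhibitory networks with a positive definite connectivity profile and fast but finite conduction, near the onset of oscillations.

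## Introduction

A cortical rhythm appears in a macroscopic recording only if distant neurons keep the same phase. Yet each neuron receives input from a random set of its neighbors, after delays that grow with distance. How large can a piece of tissue be and still oscillate as a whole?

Quiñinao and Touboul [19] studied networks whose weights and delays are random and correlated through the positions of the cells. They derived a McKean–Vlasov limit on bounded time intervals, and located its Hopf bifurcations for a firing-rate model on a one-dimensional field. They suggested that local connectivity limits the size of synchronized areas. They also asked with what probability disorder produces structured activity, such as traveling waves.

Existing limit theorems do not reach these questions. Mean-field limits with spatial structure and delays concern a fixed domain and a bounded time [3, 19, 21]. Longer times have been treated for mean-field rotators [4], for rotators on graphs [7], and by Luçon and Poquet [17], who showed that quenched disorder makes the global phase drift on the time scale $\sqrt N$. These works follow a single phase and rely on a spectral gap, which closes when the field grows.

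The physics of oscillator lattices suggests what to expect. Slow modulations of an oscillation obey a nonlinear phase equation [15], justified for deterministic reaction–diffusion systems in [9]. With random natural frequencies, this is a Kardar–Parisi–Zhang (KPZ) equation with a time-independent potential. The Cole–Hopf transform then relates its target waves to Anderson localization [6, 12, 18, 20]. That picture is due to these authors, and the localization length of [18], evaluated for a disorder of size $n^{-1/2}$, already suggests the exponent $1/3$. Their arguments are formal or numerical, and start from oscillators with prescribed random frequencies.

Here we start from the microscopic network. The neurons are identical and do not oscillate in isolation, so both the rhythm and the disorder come from the architecture. We derive the phase equation with a polynomially small error over all polynomial times, and we deduce the behavior below, at and above the critical size. We know of no earlier rigorous determination of this size for a stochastic network. The threshold cannot be read from the mean-field equation, which does not depend on $a$. In fact we exhibit two architectures with the same mean-field equation and the same size, of which only one stays synchronous.

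Section 1 describes the model and Section 2 states the results. Section 3 checks the assumptions for the sigmoid and a truncation of the connectivity profile used in [19]. The general results are proved in Section 4 and discussed in Section 5.

## 1 Setting of the problem

The neural field is the ring $\mathbb T=\mathbb R/a\mathbb Z$, and it carries $N=na$ neurons. We identify functions on $\mathbb T$ with $a$-periodic functions, and take differences of positions in $[-a/2,a/2)$. Unless stated otherwise, the positions $r_1,\dots,r_N$ are independent and uniform.

Given the positions, the weights $w_{ij}$, $1\le i,j\le N$, are independent Bernoulli variables of mean $b(r_i-r_j)$. The profile $b:\mathbb R\to[0,1]$ is even, Lipschitz, not identically zero and supported in $[-1,1]$. The delays are $\tau_{ij}=\tau(r_i-r_j)$, where
$$\tau(y)=\tau_s+\varsigma|y|,\qquad \tau_s>0,\quad \varsigma\ge0 .$$
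Thus $1/\varsigma$ is the conduction speed. The network equations are
$$dX^i_t=\Big(-X^i_t+\frac Jn\sum_{j=1}^N w_{ij}\,S(X^j_{t-\tau_{ij}})\Big)dt+\lambda\,dW^i_t. \tag{1.1}$$
The function $S$ and all its derivatives are bounded. The Brownian motions are independent of each other and of the architecture. This is the firing-rate model of [19] on a ring, with a finite connection range. We divide by $n$ rather than $N$ so that the input stays of order one as the field grows.

We fix $M\ge1$ and let $n\to\infty$ with
$$n^{1/4}\le a\le n^M,\qquad \varepsilon=n^{-1/3},\qquad L_n=\varepsilon a. \tag{1.2}$$

Let $Z^i$ be the stationary solution of $dZ^i=-Z^i dt+\lambda\, dW^i$ on $\mathbb R$, and let $f(u)=\mathbb E\,S(u+Z^1_0)$. Our first assumption is that the mean-field limit oscillates.

**(H1)** The following equation has a nonconstant $T$-periodic solution $p$:
$$p'(t)=-p(t)+J\int b(y)\,f\big(p(t-\tau(y))\big)\,dy. \tag{1.3}$$

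The network starts from the corresponding chaotic state: $X^i_t=p(t)+Z^i_t$ for $t\le0$.

A perturbation of wave number $k$ obeys
$$v'(t)=-v(t)+J\int b(y)\cos(ky)\,\big(f'(p)v\big)(t-\tau(y))\,dy. \tag{1.4}$$
For $k=0$, the function $p'$ is a solution. Write $F=f\circ p$, and let $\langle\cdot\rangle$ denote the average over a period. If the Floquet multiplier $1$ is algebraically simple, the adjoint equation
$$q'(t)=q(t)-Jf'(p(t))\int b(y)\,q(t+\tau(y))\,dy \tag{1.5}$$
has a unique $T$-periodic solution such that
$$q(t)p'(t)+J\int b(y)\int_0^{\tau(y)}q(t+t')\,F'(t+t'-\tau(y))\,dt'\,dy=1. \tag{1.6}$$
The left side does not depend on $t$; see [14, Ch. 8]. Set $\Gamma(t)=J\langle q\,F(\cdot+t)\rangle$ and
$$D=\frac12\int y^2\,b\,\Gamma'(-\tau)\,dy,\qquad \kappa=\frac12\int y^2\,b\,\Gamma''(-\tau)\,dy,\qquad \sigma=\int b\,\Gamma(-\tau)\,dy. \tag{1.7}$$
Averaging (1.6) in time gives
$$\langle qp'\rangle+\int b\,\tau\,\Gamma'(-\tau)\,dy=1. \tag{1.8}$$

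**(H2)** (Stability.) For $k=0$, the multiplier $1$ of (1.4) is algebraically simple. All other multipliers, for all real $k$, have modulus less than $1$. Moreover $D>0$.

**(H3)** (Nondegeneracy.) $\kappa\ne0$ and $\sigma\neq0$.

The constant $D$ is the phase diffusivity. The constants $\kappa$ and $\sigma$ measure how the frequency responds to a phase gradient and to an excess of neurons.

## 2 Main results

### 2.1 The critical size

Let $\Psi_n$ be a function on $\mathbb R/L_n\mathbb Z$, possibly random. We say that the network *has profile $\Psi_n$ on a set of times $\mathcal T_n$* if
$$\sup_{t\in\mathcal T_n}\ \inf_{c\in\mathbb R}\ \max_{i\le N}\big|X^i_t-Z^i_t-p\big(c+\Psi_n(\varepsilon r_i)\big)\big|\longrightarrow0\quad\text{in probability.}$$
Profile $0$ means synchrony: apart from their private noises, all neurons are at the same point of the cycle.

**Theorem 1 (Critical size).** *Assume (H1)–(H3) and (1.2). Let $t_n\le n^M$ satisfy $t_n/n^{2/3}\to\infty$.*

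*(i) If $L_n\to0$, the network has profile $0$ on $[0,n^M]$.*

*(ii) If $L_n\to L\in(0,\infty)$, the network has profile $(D/\kappa)\log\psi_n$ on $[t_n,n^M]$, where $\psi_n>0$ depends only on the positions. The function $\psi_n(L_n\cdot)$ converges in law, for the uniform norm, to $\psi(L\cdot)$. Here $\psi$ is the positive eigenfunction, with maximum $1$, of*
$$\partial_x^2+\frac{\kappa\sigma}{D^2}\,\xi\qquad\text{on }\mathbb R/L\mathbb Z, \tag{2.1}$$
*and $\xi$ is a spatial white noise. Almost surely $\psi$ is not constant.*

*(iii) If $L_n\to\infty$, the macroscopic oscillation disappears:*
$$\sup_{t_n\le t\le n^M}\Big|\frac1N\sum_{i=1}^NX^i_t-\langle p\rangle\Big|\longrightarrow0\quad\text{in probability.}$$

Up to sign, (2.1) is the continuous Anderson Hamiltonian, defined through its quadratic form [11], and $\psi$ is its ground state.

### 2.2 The quenched phase equation

Fix a smooth even probability density $\chi$ supported in $[-1,1]$. The local excess of neurons and its rescaling are
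$$V(r)=\frac1n\sum_j\chi(r-r_j)-1,\qquad \xi_n(x)=\varepsilon^{-2}V(x/\varepsilon).$$

**Theorem 2 (Phase equation).** *Assume (H1), (H2), $\kappa\neq0$ and (1.2). The positions need only be independent, with laws that add up to $n\,dr$. Outside an event of probability smaller than any power of $1/n$, there is a continuous function $\Phi(x,s)$ on $(\mathbb R/L_n\mathbb Z)\times[0,\varepsilon^2n^M]$, smooth for $s>0$ and zero at $s=0$, such that*
$$\max_{i\le N}\ \sup_{0\le t\le n^M}\big|X^i_t-Z^i_t-p\big(t+\Phi(\varepsilon r_i,\varepsilon^2t)\big)\big|\le n^{-1/60}, \tag{2.2}$$
$$\big|\Phi_s-D\Phi_{xx}-\kappa\Phi_x^2-\sigma\xi_n\big|\le n^{-1/60}. \tag{2.3}$$
*Moreover $|\Phi_x|\le n^{1/1000}$, and $|\Phi(x,s)-\Phi(x,s')|\le n^{-1/60}$ whenever $|s-s'|\le\varepsilon^2T$.*

So in all three regimes each neuron runs through the full cycle, in phase with all neurons within distance $n^{0.33}$.

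### 2.3 The role of the positions

Call the positions *stratified* if they are independent and $r_j$ is uniform on $[(j-1)/n,j/n]$. This changes neither the joint law of the weight and delay of a randomly chosen pair, in the limit, nor equation (1.3).

**Proposition 3.** *Assume (H1), (H2), $\kappa\ne0$ and (1.2). If the positions are stratified and $a=o(n^{41/120})$, the network has profile $0$ on $[0,n^M]$.*

Thus, under (H1)–(H3) and for $n^{1/3}\ll a\ll n^{41/120}$, the stratified network stays synchronous while the network with uniform positions loses its macroscopic rhythm.

## 3 Application: inhibitory networks near the onset of oscillations

In this section $S(x)=(2\pi)^{-1/2}\int_0^xe^{-y^2/2}dy$, as in [19]. Then
$$f(u)=S\big(u/\sqrt{1+\lambda^2/2}\big)=f_1u+f_3u^3+f_5u^5+\cdots,\qquad f_1>0>f_3 .$$
We assume that the Fourier transform $\hat b$ is nonnegative. By Pólya's criterion, this holds for the truncated exponential $b(y)=(e^{-\beta|y|}-e^{-\beta})_+$ with any $\beta>0$.

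**Theorem 4.** *For such $S$ and $b$, any $\lambda$ and any $\tau_s>0$, there is $\varsigma_0>0$ with the following property. For each $\varsigma\in(0,\varsigma_0)$ there are $J_1<J_0<0$ such that (H1)–(H3) hold, with $\kappa>0$, for all $J\in(J_1,J_0)$.*

The rest of this section is the proof.

### 3.1 The Hopf bifurcation

Set
$$K(z,k)=\int b(y)\cos(ky)e^{-z\tau(y)}dy,\qquad \mathcal H(z,k)=\frac{z+1}{JK(z,k)} .$$
The dispersion relation at the equilibrium $0$ is $z+1=Jf_1K(z,k)$.

For $\varsigma=0$ and $J<0$, it reads $z+1+ge^{-z\tau_s}=0$ with $g=|J|f_1\hat b(k)$. Define $\omega_0$ by $\omega_0\tau_s+\arctan\omega_0=\pi$. All roots are stable for $0\le g<\sqrt{1+\omega_0^2}$. At the upper endpoint, $\pm i\omega_0$ are simple roots and the others are stable [14, Appendix]. Since $\hat b$ has a strict maximum at $0$, this first happens at $k=0$, for a coupling $J_0<0$. At this point put
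$$a_1=\partial_z\mathcal H(i\omega_0,0),\qquad a_2=\tfrac12\partial_k^2\mathcal H(i\omega_0,0),\qquad \mathcal H_3=\mathcal H(3i\omega_0,0).$$

We have $a_1=f_1(\tau_s+(1+i\omega_0)^{-1})$ and $a_2>0$. Modulo $\pi$, the argument of $\mathcal H_3$ is $\arctan3\omega_0-3\arctan\omega_0$, which lies in $(-\pi,0)$. Hence
$$\operatorname{Re}a_1>0,\qquad \operatorname{Re}a_2>0,\qquad \operatorname{Re}(a_1\bar a_2)>0,\qquad \operatorname{Im}\mathcal H_3\ne0. \tag{3.1}$$

Because $\operatorname{Re}a_1\ne0$, the solution $(\omega_0,J_0)$ of $\mathcal H(i\omega_0,0)=f_1$ continues to small $\varsigma$, and (3.1) persists. The root near $i\omega_0$ is $i\omega_0-(a_2/a_1)k^2+O(k^4)$. Roots with $\operatorname{Re}z\ge0$ are bounded, and $K$ is continuous in $\varsigma$ uniformly in $k$. So at $J=J_0$ the only such roots are still $\pm i\omega_0$, at $k=0$. Moreover
$$\operatorname{Im}a_2=\frac{f_1}2\operatorname{Im}\frac{\int y^2b\,e^{-i\omega_0\tau}}{\int b\,e^{-i\omega_0\tau}}=-\frac{f_1\omega_0}{2}\,\varsigma\operatorname{Cov}(y^2,|y|)+O(\varsigma^2), \tag{3.2}$$
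where $y$ has density proportional to $b$. The covariance is positive, so $\operatorname{Im}a_2<0$ for small $\varsigma>0$. We fix such a $\varsigma$.

The Hopf theorem [8, Ch. X] gives a branch $(p,\omega,J)$ of solutions of (1.3) of period $2\pi/\omega$. It is parametrized, with any finite smoothness, by the first Fourier coefficient $A>0$ of $p$. Since $f$ is odd, $p$ has only odd harmonics. The Fourier coefficients satisfy $(ij\omega+1)\hat p_j=JK(ij\omega,0)\hat F_j$. The equations with $j\neq\pm1$ give
$$p=2A\cos\omega t+O(A^3),\qquad \hat p_3=\frac{f_3A^3}{\mathcal H_3-f_1}+o(A^3).$$
The equation with $j=1$ becomes
$$\mathcal H(i\omega,0)=f_1+3f_3A^2+\Big(10f_5+\frac{3f_3^2}{\mathcal H_3-f_1}\Big)A^4+o(A^4). \tag{3.3}$$
Taking imaginary and real parts, and using (3.1), we get
$$\omega=\omega_0+\omega_4A^4+o(A^4)\ \text{ with }\omega_4\ne0,\qquad \frac{J_0}{J}=1+\frac{3f_3}{f_1}A^2+O(A^4). \tag{3.4}$$
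This proves (H1) for $J$ slightly below $J_0$.

### 3.2 Stability at all wave numbers

A Floquet solution $e^{\varrho t}P(t)$ of (1.4), with $|\operatorname{Im}\varrho|\le\omega/2$, satisfies
$$(\varrho+ij\omega+1)\hat P_j=JK(\varrho+ij\omega,k)\,\widehat{(f'(p)P)}_j,$$
where $f'(p)=f_1+3f_3A^2(2+e^{2i\omega t}+e^{-2i\omega t})+O(A^4)$. By Section 3.1, for small $A$ a solution with $\operatorname{Re}\varrho\ge0$ requires $(\varrho,k)$ to be close to $(0,0)$. There the modes $j\ne\pm1$ can be eliminated, which changes the two remaining equations by $O(A^4)$.

Put $\nu=-3f_3A^2>0$ and $d=|\varrho|+|k|^2+\nu$. By (3.3), the reduced matrix is
$$\begin{pmatrix}a_1\varrho+a_2k^2+\nu&\nu\\ \nu&\bar a_1\varrho+\bar a_2k^2+\nu\end{pmatrix}+O(d^2).$$
Its determinant is analytic in $(\varrho,k^2)$ and real for real arguments. By Rouché's theorem it has two small zeros. They are the roots of a polynomial $\varrho^2+c_1\varrho+c_0$ whose coefficients are analytic in $k^2$. Contour integration on $|\varrho|=C(|k|^2+\nu)$ gives
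$$|a_1|^2c_1=2\nu\operatorname{Re}a_1+2k^2\operatorname{Re}(a_1\bar a_2)+O\big((|k|^2+\nu)^2\big),$$
$$|a_1|^2c_0=2\nu k^2\operatorname{Re}a_2+|a_2|^2k^4+O\big((|k|^2+\nu)^3\big).$$
The solution $p'$ shows that $c_0=0$ at $k=0$. The Schwarz lemma on the disc $|k^2|\le\nu$ therefore improves the last error to $O(|k|^2(|k|^2+\nu)^2)$.

By (3.1), $c_1>0$ and $c_0>0$ for small real $k\ne0$, so both roots are stable. At $k=0$ the roots are $0$ and $-c_1<0$. The multipliers near $1$ have total multiplicity two, as they do at $A=0$, so each is simple. It remains to compute $D$, $\kappa$ and $\sigma$.

### 3.3 The coefficients of the phase equation

Write $p(t)=\Pi(\omega t;J)$ with $\Pi$ of period $2\pi$. Differentiate the equation for $\Pi$ in $J$, multiply by $q$ and average. By (1.5) and (1.8),
$$\sigma=\frac J\omega\,\frac{d\omega}{dJ}.$$
The branch is smooth, so (3.4) shows that $\sigma\neq0$ and $\sigma=O(A^2)$.

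By (1.5), the part of $q$ outside the harmonics $\pm1$ has relative size $O(A^2)$. Hence $\Gamma(t)=\operatorname{Re}(\Gamma_1e^{i\omega t})+O(A^2|\Gamma_1|)$ in $C^2$, for some $\Gamma_1\in\mathbb C$. Put $\Gamma_*=\Gamma_1K(i\omega_0,0)/f_1$. The definition of $\sigma$ and (1.8) read
$$\sigma=f_1\operatorname{Re}\Gamma_*+O(A^2|\Gamma_*|),\qquad 1=\operatorname{Re}(i\omega_0a_1\Gamma_*)+O(A^2|\Gamma_*|).$$
Therefore $\Gamma_*\to-i/(\omega_0\operatorname{Re}a_1)$ as $A\to0$. Inserting this in (1.7) gives
$$D\to\frac{\operatorname{Re}a_2}{\operatorname{Re}a_1}>0,\qquad \kappa\to-\,\omega_0\frac{\operatorname{Im}a_2}{\operatorname{Re}a_1}>0. \tag{3.5}$$
This proves Theorem 4. $\square$

## 4 Proofs

Theorem 2 is proved by a continuity argument in Sections 4.1–4.5. We assume that the phase gradient is at most $\mu$, derive the phase equation, and use it to show that the gradient is $o(\mu)$. The scales are
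$$\delta=10^{-3},\qquad \mu=\varepsilon n^\delta,\qquad \eta=\mu^{17/16},\qquad \ell=n^{2/9}.$$
Note that $n^{-7/18}\le n^{-1/30}\eta$ and $\ell\le a$.

We write $A\lesssim B$ if $|A|\le CB$ with $C$ independent of $n$. We write $A\prec B$ if, for each $\gamma>0$, the bound $|A|\le n^\gamma B$ holds for all values of the variables simultaneously, outside an event of probability smaller than any power of $1/n$. Finitely many such events are discarded below.

### 4.1 Probabilistic estimates

All the estimates concern the *frozen neurons* $Y^j_\alpha(t)=p(t+\alpha)+Z^j_t$. They are uniform in $\alpha$, so we may later substitute a random phase.

Given a point $(r,t)$, write $b_j=b(r-r_j)$ and $t_j=t-\tau(r-r_j)$. For $l=0,1,2$, define the signed measures
$$\mathcal M_l(dr')=\frac1n\sum_jb_j\,S^{(l)}(Y^j_\alpha(t_j))\,\delta_{r_j}(dr')-b(r-r')\,f^{(l)}\big(p(t+\alpha-\tau(r-r'))\big)\,dr'.$$
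Set
$$H(r,t;\alpha)=J\mathcal M_0(\mathbb T),\qquad \hat H(r,t;\alpha)=\int_0^te^{t'-t}H(r,t';\alpha)\,dt',$$
$$V_0(r)=\frac1n\sum_jb_j\,\Gamma(-\tau(r-r_j))-\sigma,\qquad \Xi(r,t;\alpha)=q(t+\alpha)H(r,t;\alpha)-V_0(r).$$
Finally, let $\hat w_{ij}=w_{ij}-b(r_i-r_j)$. For a family of functions $g=(g^j)$, put
$$(\mathcal Ag)^i(t)=\frac Jn\sum_j\hat w_{ij}\int_0^te^{t'-t}g^j(t'-\tau_{ij})\,dt'\quad(t>0),$$
and $(\mathcal Ag)^i(t)=0$ for $t\le0$.

**Lemma 5.** *The following bounds hold uniformly in $r$, $\alpha$ and times in $[0,n^M]$.*

*(a) For arcs $I$ of length at most $6$, we have $\ n^{-1}\#\{j:r_j\in I\}-|I|\prec n^{-1/2}$ and $\mathcal M_l(I)\prec n^{-1/2}$.*

*(b) For $|r-r'|\le2$, we have $\ \hat H(r,t;\alpha)-\hat H(r',t;\alpha)\prec n^{-1/2}(|r-r'|+1/n)$.*

*(c) For time intervals $I$ of length at most $\ell$,*
$$\int_I\Xi\,dt\prec n^{-7/18},\qquad \int_I\partial_\alpha\Xi\,dt\prec n^{-7/18},\qquad \frac1\ell\int_r^{r+\ell}\!\!\int_I\Xi\,dt\,dr'\prec n^{-1/2}.$$

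*(d) The family $\hat e=\mathcal A[S(Y_\alpha)]$ satisfies $\hat e^i\prec n^{-1/2}$ and $\ n^{-1}\sum_ib_iS'(Y^i_\alpha(t_i))\,\hat e^i(t_i)\prec n^{-1}$.*

*(e) For all bounded measurable $g$, and for either choice $t_i^*=t$ or $t_i^*=t_i$,*
$$\frac1n\sum_{|r_i-r|\le2}|(\mathcal Ag)^i(t^*_i)|^2\lesssim\frac1n\int_{-\tau(1)}^te^{t'-t}\,\frac1n\sum_{|r_j-r|\le3}|g^j(t')|^2\,dt' .$$

*(f) The function $U=(1-\partial_x^2)^{-1}\xi_n$ satisfies $U\prec1$ and $U'\prec1$. Also $N^{-1}\sum_iZ^i_t\prec N^{-1/2}$.*

*Proof.* Except in (e), it suffices to treat fixed values of the variables and take a union bound over a grid of polynomial size. Indeed, with the required probability the $Z^j$ are Hölder continuous with polynomial constants. So all the quantities have a polynomial modulus of continuity in $(r,t,\alpha)$. Moving the endpoints of an arc is controlled by counting neurons.

For (a)–(c) we use Rosenthal's inequality. If independent centered variables $\zeta_j$ satisfy $\sum_j\mathbb E|\zeta_j|^m\le C_mN_0\,y^m$ for all $m\ge2$, with $N_0\ge1$, then $\sum_j\zeta_j\prec\sqrt{N_0}\,y$. The pairs $(r_j,Z^j)$ are independent and the laws of the $r_j$ add up to $n\,dr$. This gives (a), with $N_0=n$ and $y=1/n$.

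For (b), introduce the kernel
$$k_t(y,t')=b(y)\,e^{t'+\tau(y)-t}\,\mathbf 1\{0<t'+\tau(y)<t\}.$$
It satisfies
$$\int(1+|t-t'|)\,|k_t(y,t')-k_t(y',t')|\,dt'\lesssim|y-y'|. \tag{4.1}$$
The contribution of neuron $j$ to $\hat H$ is $(J/n)\int k_t(r-r_j,t')S(Y^j_\alpha(t'))dt'$, centered. So (b) follows with $N_0=n$ and $y=|r-r'|/n$.

For (c), write $\Xi=n^{-1}\sum_j(\Xi_j-\mathbb E\Xi_j)$, where
$$\Xi_j=b_j\big[Jq(t+\alpha)S(Y^j_\alpha(t_j))-\Gamma(-\tau(r-r_j))\big].$$
Given $r_j$, the mean of $\Xi_j$ is periodic in $t$ with average zero. The integral $\int_I\Xi_j\,dt$ is a Lipschitz function of the white noise $\dot W^j$, with constant $O(\sqrt\ell)$ for the $L^2$ norm. By Gaussian concentration, its conditional $L^m$ norms are $O(\sqrt\ell)$. The same holds for $\partial_\alpha\Xi_j$. The first two bounds follow with $N_0=n$ and $y=\sqrt\ell/n$. The third follows with $N_0=n\ell$ and $y=1/(n\sqrt\ell)$.

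For (d), condition on the positions and the noises. Both quantities are then linear forms in the independent centered variables $\hat w_{ij}$. The first has $O(n)$ coefficients of size $O(n^{-1})$, and the second has $O(n^2)$ coefficients of size $O(n^{-2})$. Hoeffding's inequality applies.

For (e), write
$$(\mathcal Ag)^i(t^*_i)=\frac Jn\,e^{t-t_i^*}\int e^{t'-t}\sum_j\hat w_{ij}\,e^{\tau_{ij}}\mathbf 1\{0<t'+\tau_{ij}<t^*_i\}\,g^j(t')\,dt'.$$
Condition on the positions, and keep the rows with $|r_i-r|\le2$. The matrix under the integral has $O(n)$ nonzero rows and columns, and independent bounded centered entries. Its operator norm is therefore $O(\sqrt n)$ outside an event of probability $2e^{-n}$ [22, Theorem 4.4.5]. As $(r,t,t')$ varies, only polynomially many matrices occur, because they are determined by the position of $(r,t,t')$ relative to $O(N^2)$ planes. A union bound and the Cauchy–Schwarz inequality give (e).

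For (f), $U(x)$ and $U'(x)$ have the form $\varepsilon^2\sum_j(G(\varepsilon r_j)-\mathbb EG(\varepsilon r_j))$. Here $G$ is a smoothed periodization of $\frac12e^{-|x-\cdot|}$ or of its derivative. After subtracting a constant when $L_n\le1$, the function $G$ is bounded in $L^2$ and $L^\infty$ of $\mathbb R/L_n\mathbb Z$. We take $N_0=\varepsilon^{-4}$ and $y=\varepsilon^2$. The last bound is a Gaussian tail estimate. $\square$

### 4.2 Reduction to a forced neural field

Define $u(r,t)=p(t)$ for $t\le0$, and
$$u_t=-u+\frac Jn\sum_jb_j\,S(X^j_{t_j})\qquad(t>0).$$
Then $X^i-Z^i=u(r_i,\cdot)+e^i$, with $e=\mathcal A[S(X)]$. Define $h$ by
$$u_t=-u+J\int b(y)\,f\big(u(r-y,t-\tau(y))\big)\,dy+h, \tag{4.2}$$
so that $h=0$ for $t<0$.

We read the phase on a nonzero Fourier coefficient $\hat p_m$ of $p$, with $m\ge1$. Put $\Omega=2\pi m/T$. Let $\chi_1$ be the convolution of $T^{-1}\mathbf 1_{[0,T]}$ with a smooth probability density supported in $[0,1]$, and set
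$$\zeta(r,t)=\frac1{\hat p_m}\iint\chi(r-r')\,\chi_1(t-t')\,u(r',t')\,e^{-i\Omega t'}\,dr'dt'.$$
For a plane wave $u=p(t+\alpha+kr)$ this gives
$$\zeta=\hat\chi(\Omega k)\,e^{i\Omega(\alpha+kr)}. \tag{4.3}$$
In particular $\zeta=1$ for $t\le0$. As long as $\zeta$ does not vanish, let $\varphi=\Omega^{-1}\arg\zeta$ be the smooth determination that is zero for $t\le0$. It is $a$-periodic in $r$. Put
$$\vartheta=t+\varphi,\qquad z=u-p(\vartheta).$$
Let $t^*$ be the largest time, at most $n^M$, such that
$$|\zeta|\ge\tfrac12\quad\text{and}\quad|z|+|\varphi_r|+|\varphi_t|\le\mu\qquad\text{on }\mathbb R\times(-\infty,t^*]. \tag{4.4}$$
For $t,t'\le t^*$ and $\alpha=\varphi(r,t)$, it follows that
$$|u(r',t')-p(t'+\alpha)|\lesssim\mu\,(1+|r-r'|+|t-t'|). \tag{4.5}$$
In particular $|\zeta|=1+O(\mu)$, so the first condition in (4.4) is never saturated.

**Lemma 6.** *For $0<t\le t^*$, we have $\ h(r,t)-H(r,t;\varphi(r,t))\prec\mu n^{-1/2}$. In particular $|h|\le\mu^{3/2}$.*

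*Proof.* Fix $(r,t)$, and put $\alpha=\varphi(r,t)$ and $v=u-p(\cdot+\alpha)$. Then $X^j=Y^j_\alpha+v(r_j,\cdot)+e^j$.

*The terms $e^j$.* Since $S$ is bounded, Lemma 5(e) shows that the local mean square of $e$ is $O(1/n)$. Next,
$$e-\hat e=\mathcal A[S(X)-S(Y_\alpha)].$$
By (4.5) and Lemma 5(e) again, the local mean square of $e-\hat e$ is $O(\mu^2/n)$. Using only $|\hat w_{ij}|\le1$ in the same identity, with base point $(r_i,t)$, gives $|e^i-\hat e^i|\lesssim\mu$. Hence $|e^i|\lesssim\mu$ for every $i$, up to time $t^*$.

*Regularity of $v$.* These bounds and Lemma 5(a) give $|h|\lesssim\mu$. By (4.2), $|v_t|\lesssim\mu$ within bounded distance of $(r,t)$. For spatial increments we use, for $t'>0$,
$$u(r',t')=e^{-t'}p(0)+\frac Jn\sum_j\int k_{t'}(r'-r_j,t'')\,S(X^j_{t''})\,dt''.$$
With $Y_\alpha$ in place of $X$, the right side is $\hat H(r',t';\alpha)$ plus a term independent of $r'$. By (4.1) and (4.5), the error made in this replacement is $O(\mu)$-Lipschitz in $r'$. So Lemma 5(b) gives, near $(r,t)$,
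$$|v(r',t')-v(r'',t')|\lesssim\mu(|r'-r''|+1/n).$$

*Expansion.* Put $\tilde v(r')=v(r',t-\tau(r-r'))$. Taylor's formula gives
$$h-H=J\int\tilde v\,d\mathcal M_1+\frac J2\int\tilde v^2\,d\mathcal M_2+\frac Jn\sum_jb_jS'(Y^j_\alpha(t_j))\,e^j(t_j)+O\big(\mu^3+\mu n^{-1/2}\big).$$
On $[r-1,r+1]$, each of $\tilde v$ and $\tilde v^2$ is within $O(\mu/n)$ of a step function whose supremum and total variation are $O(\mu)$. Summation by parts and Lemma 5(a) show that both integrals are $\prec\mu n^{-1/2}$. In the sum, replacing $e$ by $\hat e$ costs $O(\mu n^{-1/2})$, and Lemma 5(d) bounds what remains. Since $\mu^2\le n^{-1/2}$, the lemma follows. $\square$

### 4.3 The field is locally a plane wave

Let $G(dr,t,t')$ be the fundamental solution of the linearization of (4.2) at $p$. Let $g_t$ be the kernel of $e^{tD\partial^2}$ on $\mathbb R$.

**Lemma 7.** *The measure $G(\cdot,t,t')$ is supported in $|r|\le(t-t')/\tau_s$, and its total variation is bounded uniformly in $t\ge t'$. There is a bounded function $Q$ such that, for $t-t'\ge1$,*
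$$\int(1+|r|)\,\big|G(dr,t,t')-p'(t)Q(t')\,g_{t-t'}(r)\,dr\big|\lesssim(t-t')^{-1/4}. \tag{4.6}$$

*Proof.* Each interaction moves by at most $1$ and takes a time at least $\tau_s$, which gives the support. Write $\Delta=t-t'$. The Fourier transform $G_k(t,t')$ is the fundamental solution of (1.4). We distinguish three ranges of $k$.

For large $k$, use the Volterra equation
$$G_k(t,t')=e^{-\Delta}+\int_{t'}^tK_k(t-t'')f'(p(t''))\,G_k(t'',t')\,dt'',$$
$$K_k(t)=J\int b(y)\cos(ky)\,e^{\tau(y)-t}\,\mathbf 1\{\tau(y)<t\}\,dy.$$
Integration by parts gives $|K_k(t)|\lesssim e^{-t}/|k|$. Hence $|G_k-e^{-\Delta}|\lesssim e^{-\Delta/2}/|k|$.

On compact sets of $k\ne0$, (H2) and continuity of the monodromy operator give $|G_k|\lesssim e^{-c\Delta}$.

For small $k$, Floquet theory [14, Ch. 8] and analytic perturbation of the simple multiplier give
$$G_k(t,t')=e^{\varrho(k)\Delta}P_k(t)Q_k(t')+O(e^{-c\Delta}).$$
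The exponent $\varrho$ and the bounded periodic functions $P_k,Q_k$ are analytic in $k^2$, with $\varrho(0)=0$ and $P_0=p'$. Write the equation for $P_k$, multiply by $q$ and average. By (1.8) we get $\varrho(k)=-Dk^2+O(k^4)$.

Take $Q=Q_0$, and let $\chi_0$ be a smooth cutoff to small $k$. The three estimates show that
$$G_k-e^{-\Delta}-p'Q\,e^{-Dk^2\Delta}$$
is, up to an exponentially small error in $L^2(dk)$, equal to
$$R(k)=\chi_0(k)\big(e^{\varrho(k)\Delta}P_kQ_k-e^{-Dk^2\Delta}P_0Q_0\big).$$
We have $|R|+|\partial_kR|\lesssim|k|e^{-ck^2\Delta}$, so $\|R\|_{H^1}\lesssim\Delta^{-3/4}$. Plancherel's identity and the Cauchy–Schwarz inequality on $|r|\le\Delta/\tau_s$ give (4.6) on that interval. Outside it only a Gaussian tail remains. The bound on the total variation follows from (4.6), and from Gronwall's lemma when $\Delta\le1$. $\square$

The next lemma is an improvement of flatness, in the spirit of large-scale regularity in homogenization [2].

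**Lemma 8.** *Up to time $t^*$, we have $\ |z|+|\varphi_t|+|\varphi_{rr}|+|\varphi_{rt}|\lesssim\eta$.*

*Proof.* Fix $(r_0,t_0)$ with $t_0\le t^*$. Put $\Lambda=\mu^{-1/4}$, $\alpha=\varphi(r_0,t_0-\Lambda)$ and $v=u-p(\cdot+\alpha)$. Then $v$ solves the equation linearized at $p(\cdot+\alpha)$, with a source equal to $h$ plus a quadratic remainder.

Multiply $v$ by a smooth function of time that rises from $0$ to $1$ on $[t_0-\Lambda,t_0-\Lambda+1]$. This creates an additional source $\mathfrak s$. It is supported at times $t_0-\Lambda+O(1)$, and $|\mathfrak s|\lesssim\mu(1+|r-r_0|)$ by (4.5).

Apply Duhamel's formula at a point $(r,t)$ within bounded distance of $(r_0,t_0)$, with $t\le t_0$. In the domain of dependence, $|v|\lesssim\mu\Lambda$. By Lemmas 6 and 7, the first source contributes $O(\Lambda\mu^{3/2}+\mu^2\Lambda^3)=O(\mu^{5/4})$. By (4.6), the second contributes $p'(t+\alpha)\Psi(r,t)+O(\mu\Lambda^{-1/4})$, where
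$$\Psi(r,t)=\iint g_{t-t'}(r-r')\,Q(t'+\alpha)\,\mathfrak s(r',t')\,dr'dt'.$$
The Gaussian kernel gives
$$|\Psi|\lesssim\mu\Lambda^{1/2},\qquad|\Psi_r|\lesssim\mu,\qquad|\Psi_t|+|\Psi_{rr}|\lesssim\mu\Lambda^{-1/2}.$$
Put $\alpha'=\alpha+\Psi(r_0,t_0)$ and $k=\Psi_r(r_0,t_0)$. Since $\mu\Lambda^{-1/4}=\eta$, we obtain
$$u(r,t)=p\big(t+\alpha'+k(r-r_0)\big)+O(\eta).$$

Therefore $\zeta$ and its first two derivatives at $(r_0,t_0)$ are within $O(\eta)$ of those given by (4.3) for this plane wave. This bounds $\varphi_t$, $\varphi_{rr}$ and $\varphi_{rt}$. It also gives $\varphi(r_0,t_0)=\alpha'+O(\eta)$ modulo $T/m$. Both numbers are within $O(\mu\Lambda)$ of $\alpha$, so the equality holds in $\mathbb R$, and $|z|\lesssim\eta$. $\square$

### 4.4 The phase equation in weak form

Call a function *negligible* if, up to time $t^*$, it has the form
$$R_0+\partial_rR_1+\partial_tR_2,\qquad |R_0|\lesssim\mu\eta,\quad|R_1|+|R_2|\lesssim\eta,$$
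with $R_2$ continuous. We write $\equiv$ for equality up to a negligible function.

**Lemma 9.** *On $(0,t^*]$, we have $\ \varphi_t\equiv D\varphi_{rr}+\kappa\varphi_r^2+\sigma V$.*

*Proof.* Let $A$ be smooth and $T$-periodic. We use two rules.

First, if $|g|\lesssim\eta$, then uniformly for bounded $y$ and bounded $t'\ge0$,
$$A(\vartheta)\,g(r-y,t-t')\equiv A(\vartheta+t')\,g(r,t). \tag{4.7}$$
Indeed $\vartheta(r,t)=\vartheta(r-y,t-t')+t'+O(\mu)$. Moreover, a function of size $\eta$ differs from its translate by derivatives of functions of size $\eta$.

Second,
$$A(\vartheta)\,g\equiv\langle A\rangle\,g\qquad\text{for }g=\varphi_r^2\text{ and }g=\varphi_{rr}. \tag{4.8}$$
To see this, let $\tilde A$ be a periodic primitive of $A-\langle A\rangle$. Then
$$(A(\vartheta)-\langle A\rangle)\,g=\partial_t\big(\tilde A(\vartheta)g\big)-\tilde A(\vartheta)\,g_t+O(\eta^2).$$
If $g=\varphi_r^2$, then $|g_t|\lesssim\mu\eta$. If $g=\varphi_{rr}$, then $\tilde A(\vartheta)g_t=\partial_r(\tilde A(\vartheta)\varphi_{rt})+O(\mu\eta)$.

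*The deterministic terms.* Put $d_y=\varphi(r-y,t-\tau(y))-\varphi(r,t)$, so that $d_y=-y\varphi_r+O(\eta)$. Insert $u=p(\vartheta)+z$ in (4.2) and use (1.3):
$$\begin{aligned}p'(\vartheta)\varphi_t&+\Big[z_t+z-J\int b\,\big(f'(p(\vartheta))z\big)(r-y,t-\tau)\,dy\Big]\\&=J\int b\,\Big(F'(\vartheta-\tau)\,d_y+\tfrac12F''(\vartheta-\tau)\,y^2\varphi_r^2\Big)dy+h+O(\mu\eta).\end{aligned}$$
Multiply by $q(\vartheta)$. We have $q(\vartheta)z_t\equiv-q'(\vartheta)z$. By (4.7) and the adjoint equation (1.5), the bracket therefore gives a negligible term.

Since $b$ and $\tau$ are even, we may replace $d_y$ by
$$\frac{d_y+d_{-y}}2=\frac12\int_{-|y|}^{|y|}(|y|-|y'|)\,\varphi_{rr}(r-y',t-\tau)\,dy'-\int_0^{\tau}\varphi_t(r,t-t')\,dt'.$$
Apply (4.7) to each term. The total coefficient of $\varphi_t$ is then the left side of (1.6), which equals $1$. Applying (4.8) to the other terms gives
$$\varphi_t\equiv D\varphi_{rr}+\kappa\varphi_r^2+q(\vartheta)h .$$

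*The forcing.* Let $\Xi^\varphi(r,t)=\Xi(r,t;\varphi(r,t))$ for $t>0$, and $\Xi^\varphi=0$ for $t\le0$. By Lemma 6, $q(\vartheta)h\equiv V_0+\Xi^\varphi$ for $t>0$. The function $b\,\Gamma(-\tau)-\sigma\chi$ has integral zero, so it has a compactly supported primitive. With Lemma 5(a), this gives $V_0\equiv\sigma V$.

It remains to show that $\Xi^\varphi\equiv0$. Let $I=[t',t'']\subset[0,t^*]$ have length at most $\ell$. Differentiate $\int_{t'}^t\Xi(r,\cdot\,;\alpha)$ along $\alpha=\varphi(r,t)$, and use Lemma 5(c). For any $\alpha$ within $O(\mu\ell)$ of $\varphi(r,t'')$, we get
$$\int_I\Xi^\varphi\,dt-\int_I\Xi(r,t;\alpha)\,dt\prec\mu\ell\,n^{-7/18}. \tag{4.9}$$
In particular $\int_I\Xi^\varphi dt\prec n^{-7/18}$.

Let $\bar\Xi$ be the average of $\Xi^\varphi$ over $[t-\ell,t]$, and let $R_0$ be the average of $\bar\Xi$ over $[r,r+\ell]$. Then
$$\Xi^\varphi-\bar\Xi=\partial_tR_2,\qquad R_2=\frac1\ell\int_0^\ell\!\int_{t-l}^t\Xi^\varphi\,dt'\,dl\prec n^{-7/18}.$$
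Likewise $\bar\Xi-R_0=\partial_rR_1$, with $|R_1|\le\ell\sup|\bar\Xi|\prec n^{-7/18}$. Finally, use (4.9) with one value of $\alpha$ on the whole box, together with the last bound of Lemma 5(c):
$$R_0\prec n^{-1/2}\ell^{-1}+\mu n^{-7/18}\lesssim\mu n^{-7/18}.$$
These three bounds show that $\Xi^\varphi$ is negligible. $\square$

### 4.5 Closing the estimate

*Proof (Theorem 2).* **Removing the negligible term.** Let $\mathcal N=\varphi_t-D\varphi_{rr}-\kappa\varphi_r^2-\sigma V$. This function is smooth and negligible, and $|\mathcal N|\lesssim\eta$ by Lemma 8. Put
$$\varphi^\circ(t)=\int_0^te^{-\varepsilon^2(t-t')}\,g_{t-t'}*\mathcal N(t')\,dt' .$$
For $t-t'\le1$ use the pointwise bound on $\mathcal N$. For $t-t'\ge1$ integrate by parts, and use $\|\partial^jg_t\|_{L^1}\lesssim t^{-j/2}$. This gives
$$|\varphi^\circ|\lesssim\mu\eta\varepsilon^{-2}+\eta\varepsilon^{-1},\qquad|\varphi^\circ_r|\lesssim\mu\eta\varepsilon^{-1}+\eta\log n.$$
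Put $\gamma_n=\mu\eta\varepsilon^{-2}$. Then $|\varphi^\circ|\lesssim\gamma_n$ and $|\varphi^\circ_r|\lesssim\varepsilon\gamma_n$.

Define $\Phi(\varepsilon r,\varepsilon^2t)=(\varphi-\varphi^\circ)(r,t)$. Up to time $\varepsilon^2t^*$, we have $|\Phi_x|\lesssim n^\delta$ and
$$\big|\Phi_s-D\Phi_{xx}-\kappa\Phi_x^2-\sigma\xi_n\big|\lesssim n^\delta\gamma_n=n^{-1/48+49\delta/16}=o(n^{-1/60}). \tag{4.10}$$

**A gradient bound.** We subtract the response to the potential, as in [13]. Set
$$\Theta=\frac\kappa D\Big(\Phi-\frac\sigma DU\Big),\qquad A=n^{3\delta/4}.$$
By Lemma 5(f) we may assume $|U|,|U'|\le n^{\delta/4}$. Since $U''=U-\xi_n$, we get
$$\Theta_s=D(\Theta_{xx}+\Theta_x^2)+O(A^2),$$
and $\Theta(\cdot,0)$ is $O(A)$-Lipschitz. The comparison principle for $e^\Theta$ gives, for $0<s'\le s$,
$$\Theta(\cdot,s)=\log\big(g_{s'}*e^{\Theta(\cdot,s-s')}\big)+O(A^2s').$$

The logarithm on the right becomes convex after adding $x^2/(4Ds')$. Given $l>0$, choose $s'=l/A$ if $l\le As$. Otherwise choose $s'=s$, in which case the logarithm is $O(A)$-Lipschitz. In both cases,
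$$\Theta(x+l,s)+\Theta(x-l,s)-2\Theta(x,s)\ge-CAl\qquad\text{for all }x.$$
So the quotients $d_\pm(l)=(\Theta(x\pm l,s)-\Theta(x,s))/l$ satisfy $d_\pm(l)\le d_\pm(2l)+CA$.

By periodicity $d_\pm(L_n)=0$. After $O(\log n)$ halvings we reach a step $l\in[\varepsilon,2\varepsilon]$ with $d_\pm(l)\le CA\log n$ at every point. This is a two-sided bound on the difference quotients of step $l$. Using $\kappa\ne0$ and $|\varphi_{rr}|\lesssim\eta$, we conclude that
$$|\varphi_r|\lesssim\varepsilon A\log n+\varepsilon\gamma_n+\eta=o(\mu).$$

**Conclusion.** With Lemma 8, the inequalities (4.4) are strict at time $t^*$. By continuity $t^*=n^M$. Then (4.10) gives (2.3). The bounds $|e^i|\lesssim\mu$, $|z|\lesssim\eta$ and $|\varphi^\circ|\lesssim\gamma_n$ give (2.2). The last two assertions follow from the bounds on $\varphi_r$, $\varphi_t$, $\varphi^\circ$ and $\varphi^\circ_r$. $\square$

### 4.6 Below and at the critical size

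From now on, put $\Theta(x,s)=(\kappa/D)\,\Phi(x,s/D)$ and $B(x)=(\kappa\sigma/D^2)\int_0^x\xi_n$. The function $B$ is smooth and $L_n$-periodic. Up to an error $O(n^{-1/60})$, $\Theta$ solves
$$\Theta_s=\Theta_{xx}+\Theta_x^2+B'. \tag{4.11}$$
By Lemma 5(a),
$$\int_0^x\xi_n=n^{-2/3}\Big(\#\{j:\varepsilon r_j\in[0,x]\}-n^{4/3}x\Big)+o(1)$$
uniformly in $x\in[0,L_n]$. For uniform positions, the main term is $\sqrt{L_n}$ times the uniform empirical process at $x/L_n$. Donsker's theorem and its local version give three facts about $\int_0^x\xi_n$:

- It is uniformly bounded in probability when $L_n$ is bounded.
- It converges in law to a Brownian bridge on $[0,L]$ when $L_n\to L\in(0,\infty)$.
- It converges in law, locally uniformly, to a two-sided Brownian motion when $L_n\to\infty$.

*Proof (Theorem 1, (i) and (ii)).* We may work on an event where $\|B\|_\infty\le K$, with $K$ large and fixed. Let $\psi_n>0$ be the periodic solution of $\psi_n''+B'\psi_n=E_n\psi_n$ with maximum $1$. The variational formula gives
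$$0\le E_n=\max_{\|g\|_2=1}\int(-2Bgg'-g'^2)\le K^2.$$
The periodic function $v=\psi_n'/\psi_n+B$ satisfies $v'=E_n-(v-B)^2$. Evaluating this at the extrema of $v$ gives $|v|\le2K$, hence $|\psi_n'/\psi_n|\le3K$.

The function $w=e^{\Theta-E_ns}/\psi_n$ solves
$$w_s=w_{xx}+2(\psi_n'/\psi_n)\,w_x+O(n^{-1/60})\,w.$$
Consider this equation without its last term. Its drift is bounded, so its kernel on the line has two-sided Gaussian bounds at time $1$ [1]. After periodization, the kernel lies between $c/L_n$ and $C/L_n$. By Birkhoff's theorem [5], such a kernel contracts the oscillation of $\log w$ by a factor less than $1$ that depends only on $C/c$. The last term adds $O(n^{-1/60})$ per unit time, by comparison. Therefore
$$\operatorname{osc}_x\big(\Theta(\cdot,s)-\log\psi_n\big)\lesssim e^{-cs}\operatorname{osc}\log\psi_n+n^{-1/60},$$
and $\operatorname{osc}\log\psi_n\le3KL_n$. Together with (2.2), this proves (i) and the first assertion of (ii).

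For the convergence in law, rescale to the unit circle. By Skorokhod's theorem we may assume that $B$ converges uniformly. Undoing the rescaling in the limit, call the limit $B_\infty$. The functions $\log\psi_n$ are equi-Lipschitz and $E_n$ is bounded. Any subsequential limit $(\psi,E)$ has $\psi>0$ and satisfies
$$\int\big(\psi'g'+B_\infty(\psi g)'+E\psi g\big)=0\qquad\text{for all periodic }g\in H^1.$$
Two positive solutions have the same $E$, by symmetry of the form. Their Wronskian is then constant, and it vanishes because their ratio is periodic. So the limit is unique.

The derivative of a Brownian bridge is white noise minus its mean, and adding a constant to the potential does not change $\psi$. Finally, $\psi$ is not constant, because $\kappa\sigma\neq0$ implies that $B_\infty$ is not affine. $\square$

*Proof (Proposition 3).* For stratified positions $|V|\lesssim1/n$, so $|\xi_n|\lesssim n^{-1/3}$. Hence $w=e^\Theta$ solves $w_s=w_{xx}+O(n^{-1/60})w$. Apply Birkhoff's theorem to the periodic heat kernel at time $1+L_n^2$. This gives $\operatorname{osc}_x\Theta\lesssim(1+L_n^2)\,n^{-1/60}$ at all times, which tends to $0$. $\square$

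### 4.7 Above the critical size

At late times we do not know the state of the network. We therefore need a statement about *every* solution of (4.11). The tool is a Li–Yau inequality [16] whose constant depends on $B$ but not on its derivatives. The idea of inserting a weight in the Li–Yau quantity to absorb a rough term appears in [23].

**Lemma 10.** *For $\theta\in(0,\frac12]$ and $K>0$, there is a constant $C(\theta,K)$ with the following property. Let $B$ be smooth, with $|B-B(x_0)|\le K$ on $[x_0-1,x_0+1]$. Let $\Theta$ be a smooth solution of (4.11) on $[x_0-1,x_0+1]\times[s_0-1,s_0]$. Then*
$$\Theta_s\ge(1-\theta)\,\Theta_x^2-C(\theta,K)\qquad\text{at }(x_0,s_0).$$

*Proof.* Take $x_0=0$, $B(0)=0$ and $s_0=1$. Constants may depend on $\theta$ and $K$. Put
$$\mathcal L=\partial_s-\partial_x^2-2\Theta_x\partial_x,\qquad v=\Theta_x+B,\qquad \rho=e^{-2\int_0^xB},\qquad P=\rho v+\int_0^x\rho B^2 .$$
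Since $\Theta_s=v_x+(v-B)^2$, a direct computation gives
$$\mathcal L\Theta_s=0,\qquad P_x=\rho\,(\Theta_s-v^2),\qquad \mathcal LP=\rho\,(4B\Theta_s-2B^2v).$$
No derivative of $B$ appears in these identities.

Choose $l\le1$ so small that $\frac12\le\rho\le2$ and $v^2\ge(1-\theta/2)P^2-1$ on $|x|\le l$. Let $Q=(1-\theta)P^2-\Theta_s$. Where $Q\ge2$, we have
$$v^2-\Theta_s\ge\tfrac\theta2(Q+P^2),\qquad|\Theta_s|\le Q+P^2,\qquad|v|+|\Theta_x|\lesssim1+|P|.$$
Consequently, wherever $Q$ exceeds a large constant,
$$\mathcal LQ=2(1-\theta)\big(P\,\mathcal LP-P_x^2\big)\le C(Q+P^2)^{3/2}-2c\,(Q+P^2)^2\le-c\,(Q+P^2)^2.$$

The barrier $\bar Q=A\big(s^{-1}+(l^2-x^2)^{-2}\big)$ is at least $A$, and is infinite on the parabolic boundary of $(-l,l)\times(0,1]$. For $A\ge1$ it satisfies $|\mathcal L\bar Q|\le CA^{-1/2}(\bar Q+P^2)^2$. At a first point of contact between $Q$ and $\bar Q$, we would have $\mathcal LQ\ge\mathcal L\bar Q$. This is impossible for large $A$. So $Q\le\bar Q$, and we conclude because $P=\Theta_x$ at $x=0$. $\square$

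Call $x_0$ an *$E$-source* if $|B(x_0+y)-B(x_0)-Ey|<1$ for all $|y|\le1$. The next lemma says that between two strong sources the phase ends up winding rapidly in space.

**Lemma 11.** *Let $m\ne0$ be real, and let $\gamma,K>0$. There is $E>0$ such that, for every $R\ge2$, there is $s_0$ with the following property. Suppose that $B$ is smooth and that:*

- *$|B|<K$ on $[-1,2]$, and $|B|<R$ on $[-R,R]$;*
- *there are $E$-sources $x_-\in[1-R,0]$ and $x_+\in[1,R-1]$.*

*Then every smooth solution of (4.11) on $[-R,R]\times[0,s_0]$ satisfies*
$$\Big|\int_0^1e^{im\Theta(x,s_0)}dx\Big|\le\gamma .$$

*Proof.* **The local frequency becomes large.** Let $C_0=C(\frac12,1)$. Apply Lemma 10 to $\Theta-Es$, which solves (4.11) with $B-Ex$ in place of $B$. For $s\ge1$ this gives $\Theta_s\ge E-C_0$ at $x_\pm$. The same lemma gives $\Theta_s\ge\frac12\Theta_x^2-C_R$ on $[x_-,x_+]$.

Put $d=E-C_0-\Theta_s$. Then $\mathcal Ld=0$, $d\le0$ at $x_\pm$, and $d\le E+C_R$. Wherever $d\ge0$, the drift $|2\Theta_x|$ is bounded by a constant $C_1(E,R)$.

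Let $\beta(x)=1+e^{(C_1+1)R}-e^{(C_1+1)x}$. On $[-R,R]$ we have $\beta\ge1$ and $\beta''+C_1|\beta'|\le-2c\beta$ for some $c(E,R)>0$. A first contact argument gives
$$d<(E+C_R+1)\,e^{-c(s-1)}\beta\qquad\text{on }[x_-,x_+],\ s\ge1.$$
So for $s_0$ large, depending only on $E$ and $R$, we have $\Theta_s\ge E_0:=E-C_0-1$ on $[0,1]$ at time $s_0$.

**The oscillatory integral.** We work at time $s_0$. Let $v=\Theta_x+B$ and $W=v^2+A^2$, with $A\ge\max(K,1)$. Lemma 10 gives
$$v_x=\Theta_s-\Theta_x^2\ge-2\theta v^2-C_2,\qquad C_2=C_2(\theta,K).$$
Since $|\int_0^1v_x/W|\le\pi/A$, it follows that
$$\int_0^1\frac{|v_x|}W\le\frac\pi A+4\theta+\frac{2C_2}{A^2}.$$
Also $E_0\le\Theta_s\le v_x+2W$, so $E_0\int_0^1W^{-1}\le\pi+2$.

Now write
$$1=\Theta_x\frac vW+\frac{Bv+A^2}W .$$
Multiply by $e^{im\Theta}$ and integrate the first term by parts. Since $|v/W|\le1/(2A)$ and $|\partial_x(v/W)|\le|v_x|/W$, we obtain
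$$\Big|\int_0^1e^{im\Theta}\Big|\le\frac1{|m|}\Big(\frac{1+\pi}A+4\theta+\frac{2C_2}{A^2}\Big)+\frac K{2A}+\frac{(\pi+2)A^2}{E_0}.$$
Choose $\theta$ small, then $A$ large, then $E$ large. None of these choices depends on $R$. $\square$

*Proof (Theorem 1, (iii)).* Fix $m\ne0$ and $\gamma>0$. Call $x$ *good* if $B(x+\cdot)-B(x)$ satisfies the assumptions of Lemma 11. By rotation invariance, the probability of this event does not depend on $x$.

Since $\kappa\sigma\ne0$, $B$ converges locally in law to a nondegenerate Brownian motion. For every $E$, that process has $E$-sources on both sides almost surely, by the support theorem and the independence of its increments. The assumptions of Lemma 11 are open for the uniform norm. We can therefore choose $K$, then $E$ as in the lemma, then $R$, so that $x$ is good with probability at least $1-\gamma$ for large $n$. The proportion $\pi_n$ of bad points of the ring then has expectation at most $\gamma$, and it does not depend on time.

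For any time $s\ge s_0$, compare $\Theta$ with the exact periodic solution of (4.11) that coincides with it at time $s-s_0$. At time $s$ they differ by $O(s_0n^{-1/60})$. Averaging Lemma 11 over the intervals $[x,x+1]$ gives
$$\sup_{s_0\le s\le D\varepsilon^2n^M}\Big|\frac1{L_n}\int_0^{L_n}e^{im\Theta(x,s)}dx\Big|\le\gamma+\pi_n+o(1).$$
Since $\varepsilon^2t_n\to\infty$ and $\gamma$ is arbitrary, the supremum over $s\ge D\varepsilon^2t_n$ tends to $0$ in probability.

Finally, Theorem 2 and Lemma 5(a),(f) give, uniformly for $t\le n^M$,
$$\frac1N\sum_iX^i_t=\frac1{L_n}\int_0^{L_n}p\big(t+\Phi(x,\varepsilon^2t)\big)\,dx+o(1).$$
Expand $p$ in its absolutely convergent Fourier series. The harmonic $j\neq0$ corresponds to $m=2\pi jD/(\kappa T)$, so its contribution tends to $0$. Only $\langle p\rangle$ remains. $\square$

## 5 Discussion

### 5.1 Cluster size and synchronization

Under (H1)–(H3), Theorem 1 confirms the suggestion of [19] that local connectivity limits the size of a synchronized area. The mechanism differs from the one studied there, where enlarging the field takes the limit equation across a Hopf curve. Here the limit oscillation is linearly stable at every size. Synchrony is lost because regions with slightly different densities of neurons oscillate at slightly different frequencies. Phase diffusion compensates for this only up to about $n^{1/3}$ connection ranges, that is, about $n^{4/3}$ neurons.

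### 5.2 Disorder, noise and structured activity

At the critical size, Theorem 1(ii) gives the law of the emerging wave. After rescaling the ring, the shape of the wave depends on the single number $|\kappa\sigma|L^{3/2}/D^2$. When $\kappa>0$, the phase is most advanced at the maximum of $\psi$, which acts as a pacemaker. The localization of such eigenfunctions on long intervals is described in [10].

The three sources of randomness play different roles. The noise enters the limit only through $f$, and the Bernoulli weights only through their mean $b$. The positions determine the pattern. The correlation between connectivity and delays is visible in the nonlinearity: by (3.2) and (3.5), at the onset of oscillations and to first order in $\varsigma$, $\kappa$ is proportional to the covariance between the delay of a connection and its squared length.

### 5.3 Perspectives

The results concern one-dimensional fields of firing-rate neurons, started in synchrony and observed over polynomial times. Away from the regime of Theorem 4, (H1)–(H3) remain assumptions. The exponents $1/60$ and $41/120$ have not been optimized.

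On a two-dimensional sheet, the same scaling suggests a critical side of order $n^{1/2}$ and a limit given by the renormalized Anderson Hamiltonian. We have not proved this. In that case the microscopic fluctuations are as large as the phase gradient, so Lemma 8 would have to be replaced by a second-order expansion.
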